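\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\cost}{\mathrm{cost}}
\newcommand{\PoS}{\mathrm{PoS}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\eps}{\varepsilon}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\title{Network Design Games with Uniform Overhead:\\
An Almost Logarithmic Price of Stability\\ on Undirected Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
In a cost-sharing connection game, each of $n$ agents chooses a path between its terminals, and the users of an edge split its cost evenly. When sharing causes no overhead, the Price of Stability (PoS) of pure Nash equilibria under sum-cost is $\Theta(\log n)$ on directed graphs, but only $O((\log\log n)^2)$ on undirected graphs. We show that this advantage of undirected graphs does not survive the simplest kind of overhead. Suppose that there are no capacities, and that every user of an edge after the first adds a fraction $\eps$ of its original cost, with the same $\eps$ on all edges. For a polynomially small rate $\eps=n^{-\Theta(1)}$, we construct undirected games with many terminal pairs whose PoS is $\Omega(\log n/\log\log n)$. This is within a factor $O(\log\log n)$ of the general upper bound. For $n^{-1/\log\log n}\le\eps\le 1/2$, we obtain the tight bound $\Theta(\log(1/\eps))$. We also give one concave cost function, independent of $n$, for which the bound $\Omega(\log n/\log\log n)$ holds for infinitely many $n$. Finally, if all agents have a common sink, we prove that the PoS under uniform overhead is $O(\sqrt{\log n})$.
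\end{abstract}

\section{Introduction}

The cost-sharing connection game of Anshelevich et al.~\cite{ADKTWR} describes a network that is paid for by its users. Every agent selects a path between two terminals, and the cost of an edge is divided evenly among the agents who select it. The Price of Stability (PoS) compares the cheapest Nash equilibrium with the cheapest network. It is the loss that a planner must accept in order to propose a network from which no agent will deviate.

On directed graphs, the worst-case PoS is the harmonic number $H_n$~\cite{ADKTWR}. In the extremal example, the agents abandon a shared edge one after another for private exits. On an undirected graph, an exit is not private: the other agents can walk to it and share it. How much this helps has been a central question of the area. Recently, Mamageishvili~\cite{Mam} proved that it helps exponentially, by showing that the undirected PoS is $O((\log\log n)^2)$.

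That bound assumes that an edge costs the same however many agents use it. Hanaka, Hirose, and Ono~\cite{HHO} point out that sharing normally causes overhead, and they examine which efficiency bounds remain valid in its presence. In their scheme, each of the $x$ users of an edge of cost $p_e$ pays $f_e(x)$, where $f_e$ is non-increasing, $f_e(x)\ge p_e/x$, and $f_e(1)=p_e$. They find that most bounds for capacitated games are unaffected, while the PoS under sum-cost grows to about $n$. Their example uses edges of capacity one as private exits.

In this paper, we ask whether the advantage of undirected graphs remains valid under overhead. To isolate the effect of overhead, we allow nothing else that could make an exit private. There are no directions and no capacities, and all edges follow the same rule
\[
 f_e(x)=p_e\cdot\frac{1+\eps(x-1)}{x}.
\]
We call this \emph{uniform overhead of rate $\eps$}. It belongs to the scheme of~\cite{HHO}, and $\eps=0$ is ordinary fair sharing. The overhead is counted both in equilibria and in the optimum.

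The answer is negative. A polynomially small overhead raises the undirected PoS almost to the directed value $H_n$.

\begin{table}[t]
\centering
\caption{The worst-case PoS under sum-cost on undirected graphs without capacities. In the last two rows, the worst case is also taken over $\eps$.}
\label{tab}
\medskip
\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|c|c|}
\hline
 & Common sink & Arbitrary terminal pairs\\ \hline
No overhead & $O(\log\log n)$ \cite{Mam} & $O((\log\log n)^2)$ \cite{Mam}\\ \hline
Uniform overhead, known & $\le H_n$ \cite{ADKTWR} & $\le H_n$ \cite{ADKTWR}\\ \hline
\textbf{Uniform overhead, new} & $O(\sqrt{\log n})$ [Thm.~\ref{thm:sink}] & $\Omega\bigl(\frac{\log n}{\log\log n}\bigr)$ [Thm.~\ref{thm:main}]\\ \hline
\end{tabular}
\end{table}

\subsection{Our contribution}

Our main result (Theorem~\ref{thm:main}) is that, for an absolute constant $C$, all $0<\eps\le1/2$, and all $n\ge\eps^{-C}$, the worst-case undirected PoS is
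\[
 \Omega\Bigl(\min\Bigl\{\log\frac1\eps,\ \frac{\log n}{\log\log n}\Bigr\}\Bigr).
\]
For $\eps=n^{-1/C}$, this is $\Omega(\log n/\log\log n)$. For $\eps\ge n^{-1/\log\log n}$, it matches the bound $O(\log(1/\eps))$ given by the potential function, which makes no use of undirectedness.

The phenomenon does not require a rule that depends on $n$. Theorem~\ref{thm:fixed} gives a single concave function, used on every edge, for which the PoS is $\Omega(\log n/\log\log n)$ for infinitely many $n$.

The construction uses many sinks, and a single sink would not suffice. For a common sink and uniform overhead, Theorem~\ref{thm:sink} improves the bound $H_n$ to $O(\sqrt{\log n})$. Hence the two classes of undirected games have different asymptotic PoS under this rule. Table~\ref{tab} summarizes the results.

\subsection{Related work}

Anshelevich et al.~\cite{ADKTWR} prove the upper bound $H_n$ for all non-decreasing concave edge costs, using the potential of Rosenthal~\cite{Ros}. They also study edges that carry both a shared cost and a delay. Uniform overhead is the case of a constant delay proportional to the cost.

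For undirected graphs without overhead, the bound $H_n$ is slightly improved in~\cite{DFKM,MMM}, and Bil\`o et al.~\cite{BCFM} give the lower bound $348/155$. Li~\cite{Li} proves $O(\log n/\log\log n)$ for a common sink. Bil\`o, Flammini, and Moscardelli~\cite{BFM} prove a constant bound when, in addition, every vertex is a source. The upper bounds of~\cite{Mam} in Table~\ref{tab} are the closest to our work. Capacitated games are introduced by Feldman and Ron~\cite{FR} and studied further in~\cite{ER,HHO}.

Several of our tools are borrowed. Outside options with decreasing prices come from the directed example in~\cite{ADKTWR}. Confining agents to prescribed paths by expensive edges is common in PLS reductions~\cite{FPT,ARV}. Locally tree-like systems of overlapping paths are used by Andrews~\cite{And} for the hardness of buy-at-bulk network design. Our upper bound combines the group rerouting of~\cite{Mam} with the shallow-light tree construction in~\cite{KRY}. The new ingredient is a control network that destabilizes every cheap profile, and whose cost is negligible because it serves quadratically many commodities.

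\bigskip
Section~\ref{sec:model} defines the games. Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:sink} treats games with a common sink.

\section{Model}\label{sec:model}

\subsection{Undirected Cost-Sharing Connection Games}

A game consists of an undirected graph $G=(V,E)$, edge costs $p_e>0$, and $n\ge2$ agents. A strategy of agent $i$ is a simple path between its source $s_i$ and its sink $t_i$. For a strategy profile $\s$, the \emph{load} $x_e=x_e(\s)$ is the number of agents whose paths contain $e$.

\subsection{Cost-Sharing Function and Social Cost}

Every user of $e$ pays $f_e(x_e)=p_e\varphi(x_e)$, where $\varphi$ is strictly decreasing, satisfies $\varphi(1)=1$, and is the same for all edges. The sum-cost $\cost(\s)$ is the total payment of all agents, and $\OPT$ is its minimum.

It is convenient to rescale and write $f_e(x)=\ell_e\,g(x)$, where $g$ is a constant multiple of $\varphi$. We call $\ell_e$ the \emph{length} of $e$ and $\ell_e\,g(x_e)$ its \emph{price}. Uniform overhead of rate $0<\eps\le1/2$ is the rule $\varphi_\eps(x)=\eps+(1-\eps)/x$. For this rule we take
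\[
 \ell_e=\eps p_e,\qquad g(x)=1+\frac{\mu}{x},\qquad \mu=\frac1\eps-1 .
\]

\subsection{Nash Equilibrium and Price of Stability}

An \emph{equilibrium} is a profile in which no agent can lower its payment by changing its path. The PoS of a game is the least sum-cost of an equilibrium divided by $\OPT$. We write $\PoS(n,\varphi)$ for its supremum over all undirected games with $n$ agents and rule $\varphi$.

Every minimizer of $\Phi(\s)=\sum_e\sum_{x=1}^{x_e}f_e(x)$ is an equilibrium~\cite{Ros}, and $\cost(\s)\le\Phi(\s)$ for every $\s$. Under uniform overhead, $\Phi(\s)=\sum_e\ell_e\phi(x_e)$ with $\phi(x)=x+\mu H_x$. Put $B=\min\{n,\lfloor\mu\rfloor\}$ and $h=H_B$. For $x\le n$, every term of $H_x$ after the $B$-th is at most $1/\mu$. Therefore
\begin{equation}\label{eq:pot}
 \phi(x)\le 2x+\mu h\quad(x\le n),\qquad\text{and so}\qquad \min_{\s}\Phi(\s)\le 2h\cdot\OPT .
\end{equation}
This gives the standard upper bound.

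\begin{proposition}\label{prop:ub}
For $0<\eps\le1/2$, $\PoS(n,\varphi_\eps)=O(\log\min\{n,1/\eps\})$.
\end{proposition}

We also use the following well-known property.

\begin{lemma}\label{lem:same}
In an equilibrium, two agents whose paths both visit vertices $u$ and $v$ use the same subpath between $u$ and $v$.
\end{lemma}

\begin{proof}
Suppose that the subpaths are $R\ne R'$, and that the price of $R'$ is at most that of $R$. Let the user of $R$ replace it by $R'$ and erase loops. No edge costs this agent more than its current price. Moreover, an edge of $R'\setminus R$ either becomes cheaper, or was already on the agent's path and is paid for at most once. Thus the agent strictly improves.
\end{proof}

\section{Games with Arbitrary Terminal Pairs}\label{sec:lower}

In this section, we prove the lower bounds. We first describe the idea for $M\approx1/\eps$.

A \emph{commodity} is a group of $M$ agents with common terminals. It has routes $0,1,\dots,J$. Route $j$ follows a highway for $j$ steps and then takes a private \emph{spoke} to the sink. The spokes become slightly shorter as $j$ grows, but the overhead on the highway makes route $J$ about $J$ times as expensive as route $0$. Since a spoke weighs about $\log M$ times more in the potential than in the cost, the potential nevertheless decreases with $j$ when $J$ is at most a small multiple of $\log M$.

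By itself, route $0$ is stable, because no agent wants to be the first on an empty spoke. We add a control network to remove this stability. A \emph{scout} finds a commodity on route $j$, and two \emph{registers} record its address. \emph{Sensors} join the commodity on its spoke, which turns on a \emph{switch}. The switch sends \emph{builders} to the next spoke and makes it cheap enough for the commodity to follow. The control network is expensive. However, it reaches $P^2$ commodities through $P$ rows and $P$ columns, and its cost is only linear in $P$.

\subsection{Admissible Functions and Base Loads}

Throughout this section, $M$ is an integer larger than a suitable absolute constant, and $J$ is an integer with $2\le J\le\frac1{24}\ln M$. We assume that $g$ is \emph{$M$-admissible}, which means:
\begin{itemize}
\item[(A1)] $g$ is strictly decreasing, and for all $x\ge1$ we have $1<g(x)\le1+M/x$ and $(x+1)g(x+1)\ge xg(x)+1$;
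\item[(A2)] $g(x)-g(x+1)\ge1/(25M)$ for $x\le4M$;
\item[(A3)] $g(2M)-g(4M)\ge1/5$;
\item[(A4)] $\Gamma:=\sum_{x=1}^M(g(x)-1)\ge\frac13M\ln M$.
\end{itemize}
The function $g(x)=1+\mu/x$ is $M$-admissible for $M=\lceil\mu\rceil$. By (A1), the price of an edge is more than its length and at most $M+1$ times its length.

We may give an edge an integer \emph{base load} $D$, so that its price is $\ell\,g(D+x)$ when $x$ agents use it. For $D>0$, this is implemented as follows. Subdivide the edge into $M+2$ pieces of equal length. For each piece, add $D$ \emph{dummy} agents whose terminals are the ends of that piece.

\begin{lemma}\label{lem:base}
In every equilibrium, each dummy uses its own piece. Whenever they all do so, the dummies of an edge of length $\ell$ and base load $D$ pay at most $\ell(D+M)$ in total.
\end{lemma}

\begin{proof}
Any other path between the ends of a piece contains the remaining $M+1$ pieces. By (A1), it is strictly more expensive than the piece, whatever the loads are. The total payment is at most $\ell Dg(D)\le\ell(D+M)$.
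\end{proof}

All other agents traverse a subdivided edge completely or not at all. Hence we treat it as one edge, and we mention dummies only when we count agents and costs. The base load is $0$ unless stated otherwise.

\subsection{The Road Network}

The highways must share edges, so that their dummies are cheap. At the same time, the spokes of one commodity must not be a shortcut for another.

\begin{lemma}\label{lem:highway}
There is an integer constant $C_0$ such that, for every integer $F\ge J^{C_0J}$, some multigraph with at most $4F/J$ edges contains $F$ paths $R_a=(v_0(a),\dots,v_J(a))$ with the following property. Consider a sequence of vertices from $v_0(a)$ to $v_j(a)$ in which any two consecutive vertices are adjacent or lie on a common path $R_{a'}$ with $a'\ne a$. Then the sequence has at least $j$ steps.
\end{lemma}

\begin{proof}
Let $d=J^2$ and $N=\lceil2F/d^2\rceil$. Take layers $V_0,\dots,V_J$ of $N$ vertices each. Between any two consecutive layers, place $d$ uniformly random perfect matchings with colors $1,\dots,d$, all independent. There are $JdN\le4F/J$ edges. For each vertex of $V_0$ and each ordered pair $(c,c')$ of colors, a \emph{candidate} path starts at that vertex and goes through the layers with colors $c,c',c,c',\dots$. There are $d^2N\ge2F$ candidates. Each vertex lies on $d^2$ candidates, each edge lies on $d$ candidates, and two consecutive edges determine a candidate.

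Fix a starting vertex and a pair of colors, and let $R$ be their candidate. Let $\mathcal B_0=\{R\}$, and let $\mathcal B_{k+1}$ be the set of candidates that meet a member of $\mathcal B_k$. The union $U$ of the paths in $\mathcal B_J$ is connected and has at most $m=J((J+1)d^2)^J$ edges. Call $R$ \emph{good} if $U$ is a tree.

Reveal $U$ edge by edge, each time asking for the partner of an already reached vertex in one matching. The answer is uniform among at least $N-m$ vertices, of which at most $m$ have been reached. For a large $C_0$ we have $N\ge3m^2$, so $U$ contains a cycle with probability at most $m^2/(N-m)\le1/2$. Hence some outcome has $F$ good candidates, and we take these as the paths $R_a$.

Let $R=R_a$, and consider a sequence as in the statement with at most $J$ steps. Each step stays on one candidate other than $R$, and this candidate belongs to $\mathcal B_J$. Map every vertex of the tree $U$ to the nearest vertex of $R$. A candidate other than $R$ does not contain two consecutive edges of $R$, so its image lies within one edge of $R$. Thus each step advances the image by at most one position.
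\end{proof}

Set
\[
 P=M^{42}J^{C_0J},\quad F=P^2,\quad Q=JM^2,\quad \gamma=Q/20,\quad q_j=2Q-jM^2 .
\]
Note that $Q\le q_j\le2Q$ for $0\le j\le J$. Take the graph of Lemma~\ref{lem:highway}, and index its $F$ paths by \emph{addresses} $a=(\alpha,\beta)\in\{1,\dots,P\}^2$. Its edges are the \emph{highway edges}. Each has length $\gamma$ and base load $JM$, and hence price at most $\gamma(1+1/J)$.

For each address $a$, add a new vertex $t_a$ and $M$ agents with source $v_0(a)$ and sink $t_a$. These \emph{commuters} form commodity $a$. For $0\le j\le J$, add a new path from $v_j(a)$ to $t_a$, called \emph{spoke $(a,j)$}. It begins with a \emph{stub}, which is an edge of length $2M$ and base load $M$. It continues with $q_j$ edges of length $1$, called \emph{segments}. The highway edges and the spokes form the \emph{road network}.

\subsection{The Control Network}

We use the parameters
\[
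 \Lambda=M^9,\qquad \sigma=M^{11},\qquad \rho=M^{15},\qquad \eta=M^{-3}.
\]
A \emph{toll edge} is an edge with base load $M^{20}$. Its price hardly depends on the profile. By (A1),
\begin{equation}\label{eq:toll}
 \text{toll edges of total length $\ell\le6\rho$ have total price in $[\ell,\ell+\eta)$.}
\end{equation}
Every vertex has a \emph{level} in $\{0,\dots,5\}$, and the road network lies in level $3$. A \emph{ramp} is a toll edge of length $\rho$ between consecutive levels. A \emph{spacer} is a toll edge of length $\sigma$ within one level. We build the following objects separately for each \emph{stage} $j\in\{0,\dots,J-1\}$.

\subsubsection{Teams}

Stage $j$ has one scout team, $q_j-1$ sensor teams, and $q_{j+1}$ builder teams, with the following parameters.
\begin{center}
\begin{tabular}{l|ccccc}
 & members & $K$ & $\lambda$ & $\theta$ & $\kappa$\\ \hline
scout & $1$ & $0$ & -- & -- & $1/4$\\
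sensor & $M$ & $M$ & $1-2/M$ & $1-1/M$ & $100M^2$\\
builder & $4M$ & $2M$ & $1+2/M$ & $1+1/M$ & $100M^2$
\end{tabular}
\end{center}
Over all stages, there are at most $4JQ\le M^3$ teams and at most $M^4$ members.

For each address $a$, assign the $q_j$ segments of spoke $(a,j)$ bijectively to the scout team and the sensor teams. Assign the $q_{j+1}$ segments of spoke $(a,j+1)$ bijectively to the builder teams. Let $e_\tau(a)$ be the segment assigned to team $\tau$.

Each team $\tau$ has its own copy of the following structure.
\begin{itemize}
\item Level $0$ contains a separate source for each member.
\item Level $1$ contains the \emph{lever}, a path of $K$ edges of length $\lambda$ with base loads $0,1,\dots,K-1$. For the scout it is a single vertex. A ramp joins each source to the first vertex of the lever.
\item Level $2$ contains $P$ disjoint edges of length $\kappa$, the \emph{row tags}. A ramp joins the last vertex of the lever to the first end of each row tag.
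\item Level $3$ contains $P$ \emph{in-ports} and $P$ \emph{out-ports}. A ramp joins the second end of row tag $\alpha$ to in-port $\alpha$. For each $a=(\alpha,\beta)$, one edge joins in-port $\alpha$ to one end of $e_\tau(a)$, and another joins the other end of $e_\tau(a)$ to out-port $\beta$. These edges are the \emph{links} of $\tau$. They have length $\Lambda$ and no base load.
\item Level $4$ contains $P$ disjoint edges of length $\kappa$, the \emph{column tags}. A ramp joins out-port $\beta$ to the first end of column tag $\beta$.
\item Level $5$ contains the common sink of the members. A ramp joins it to the second end of each column tag.
\end{itemize}
The \emph{standard route via $a=(\alpha,\beta)$} uses the lever, row tag $\alpha$, the segment $e_\tau(a)$ with its two links, column tag $\beta$, and five ramps.

Number the members of a team $i=1,2,\dots$. For a sensor or builder team, define
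\begin{align*}
 w(i)&=g(i)-g(i+K),\\
 \pi(i)&=2\Lambda g(i)+2\kappa g(i+1)+g(i)+\lambda\sum_{k=0}^{K-1}g(i+k).
\end{align*}
Member $i$ has a \emph{home edge}, which is a toll edge from its source to its sink of length
\[
 5\rho+\pi(i)-\theta w(i).
\]
This length lies between $5\rho$ and $6\rho$. A member is \emph{active} if it does not use its home edge. The scout has no home edge and is always active.

The lever lets one agent have the effect of $K$ agents. If $i$ members use the lever, one further user lowers its price by exactly
\begin{equation}\label{eq:lever}
 \lambda\sum_{k=0}^{K-1}\bigl(g(i+k)-g(i+k+1)\bigr)=\lambda w(i).
\end{equation}

\subsubsection{Registers and switch}

Stage $j$ has three more agents, each with a new source and a new sink. A \emph{wire} through a list of disjoint paths is obtained by joining the agent's source, the listed paths, and the agent's sink end to end with spacers.

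The \emph{row register} lies in level $2$ and has $P$ wires. Wire $\alpha$ runs through the row tags numbered $\alpha$ of all teams of the stage. The \emph{column register} lies in level $4$ and is defined in the same way with the column tags.

The \emph{switch} lies in level $1$. It has one wire, which runs through the levers of all sensor and builder teams of the stage. Let $L_j$ be the total length of the spacers of this wire plus the price of its levers when the switch is their only user. Define
\begin{align*}
 E^{\rm s}_j&=(q_j-1)\Bigl(1-\frac2M\Bigr)\sum_{i=1}^{M}\bigl(g(i)-g(i+M)\bigr),\\
 E^{\rm b}_j&=q_{j+1}\Bigl(1+\frac2M\Bigr)\sum_{i=1}^{4M}\bigl(g(i)-g(i+2M)\bigr).
\end{align*}
These are the sums of $\lambda w(i)$ over all sensors and over all builders of the stage, respectively. The terminals of the switch are also joined by a toll edge of length $L_j-E^{\rm b}_j-1$, called the \emph{bypass}. This length is at least $\sigma$, because $L_j\ge2\sigma$ and $E^{\rm b}_j+1\le\sigma$.

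This completes the game. The next inequality says that the sensors influence the switch more than the builders do. It is the reason why logarithmically many stages are possible.

\begin{lemma}\label{lem:energy}
$E^{\rm s}_j\ge E^{\rm b}_j+2$ holds for every stage $j$.
\end{lemma}

\begin{proof}
By (A1), the sum in $E^{\rm s}_j$ is at least $\Gamma-M$. The sum in $E^{\rm b}_j$ telescopes and is at most $\sum_{i\le2M}(g(i)-1)\le\Gamma+M$. By (A4), the ratio of the two sums is at least $1-6/\ln M$. Also,
\[
 \frac{q_{j+1}}{q_j-1}\le1-\frac{M^2-1}{2JM^2}\le1-\frac1{3J}\le1-\frac8{\ln M}.
\]
Hence
\[
 \frac{E^{\rm s}_j}{E^{\rm b}_j}\ge\frac{(1-4/M)(1-6/\ln M)}{1-8/\ln M}\ge1+\frac1{\ln M}.
\]
Finally, (A2) gives $E^{\rm b}_j\ge Q/(25M)\ge2\ln M$.
\end{proof}

\subsection{Paths in an Equilibrium}

In this subsection and the next, we fix an arbitrary equilibrium. We first show that all agents use the intended paths, although every edge can be traversed in both directions.

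\begin{lemma}\label{lem:commuter}
For each address $a$, there is an index $j$ such that all commuters of $a$ go to $v_j(a)$ on highway edges only, using at least $j$ of them, and then follow spoke $(a,j)$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:same}, the commuters of $a$ use one path. Spoke $(a,0)$ has price at most $(2M+2Q)(M+1)<\Lambda$. Hence the path uses no link and stays in the road network. It ends with some spoke $(a,j)$.

The part before that spoke consists of highway edges and of pairs of spokes through vertices $t_{a'}$ with $a'\ne a$. By Lemma~\ref{lem:highway}, there are at least $j$ such steps. A pair of spokes has length at least $2\gamma$. If a pair occurs, the price of this part therefore exceeds $(j+1)\gamma$. Following $R_a$ instead would cost at most $j\gamma(1+1/J)\le(j+1)\gamma$, a contradiction.
\end{proof}

In this situation, we say that commodity $a$ is \emph{at position $j$}.

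\begin{lemma}\label{lem:levels}
Each register uses one of its wires, and each switch uses its wire or its bypass. From the lever onwards, the active members of a team use a common path. Apart from five ramps, the path of an active member consists of its team's lever, one of its row tags, one of its links, a path in the road network, another of its links, and one of its column tags.
\end{lemma}

\begin{proof}
A tag or a lever has price at most $M^4$. So a wire has price at most $(M^3+1)\sigma+M^7+\eta<\rho$, and the registers and switches stay in their levels. Within these levels, the stated paths are their only paths.

Member $i$ of any team pays at most
\begin{equation}\label{eq:budget}
 5\rho+2\Lambda g(i)+M^4<5\rho+\sigma,
\end{equation}
because it could take its home edge or, if it is a scout, a standard route. An edge between levels $k$ and $k'$ has length at least $\rho|k-k'|$. Hence the member never descends a level, and it uses no spacer and no bypass. Without these edges, the structures of different teams meet only in level $3$. Thus an active member uses its own lever and one of its own row tags, crosses level $3$ from one of its in-ports to one of its out-ports, and uses one of its own column tags. Its first and last edges in level $3$ are links of its own team. By Lemma~\ref{lem:same}, all active members of the team agree from the lever onwards.

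It remains to exclude further links. Let $m_\tau$ be the number of active members of team $\tau$, and let the sums below run over the teams with $m_\tau\ge1$. Some active member of $\tau$ has index $i\ge m_\tau$. By \eqref{eq:budget}, it pays at most $2\Lambda g(m_\tau)+M^4$ for links, and the other active members pay the same for links. Only team members use links, so the total payment for links is at most
\[
 \sum_\tau2\Lambda m_\tau g(m_\tau)+M^8 .
\]
The first and last links of the teams are pairwise distinct. If there were no other use of a link, the total payment would be exactly $\sum_\tau2\Lambda m_\tau g(m_\tau)$. By (A1), each other use of a link raises the total by at least $\Lambda>M^8$. Hence there is no other use.
\end{proof}

The \emph{selected address} of stage $j$ is $a_j=(\alpha,\beta)$, where $\alpha$ and $\beta$ are the wires used by its two registers. The switch is \emph{on} if it uses its wire, and \emph{off} otherwise.

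\begin{lemma}\label{lem:standard}
Every scout uses a standard route. Every active sensor or builder of stage $j$ uses the standard route via $a_j$.
\end{lemma}

\begin{proof}
Suppose that team $\tau$ enters the road network by its link for address $a$ and leaves by its link for address $a'$. If $a\ne a'$, it crosses two stubs. If $a=a'$ and it avoids $e_\tau(a)$, it traverses all the rest of that spoke. So a route that is not standard costs at least $4M$ in the road network.

On a standard route, a scout pays at most $\frac32(M+1)$ for the tags and the segment. Its links have the same price on every route. Together with \eqref{eq:toll}, this proves the first claim.

Now let $\tau$ be a sensor or builder team, and let $i$ be the largest index of an active member. At most $i$ members are active. Hence member $i$ pays at least $2\Lambda g(i)$ for the links, at least $\kappa g(i+1)$ for each tag, and, by \eqref{eq:lever}, at least $\lambda\sum_kg(i+k)-\lambda w(i)$ for the lever. A tag that is not used by a register costs at least $\kappa g(i)\ge\kappa g(i+1)+4M$ by (A2). Therefore, on any route other than the standard route via $a_j$, member $i$ pays at least
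\[
 5\rho+\pi(i)-\lambda w(i)-g(i)+4M\ \ge\ 5\rho+\pi(i)+M-1 .
\]
Here we used $\lambda w(i)\le2M$ and $g(i)\le M+1$. The home edge is cheaper, a contradiction.
\end{proof}

\subsection{The Behavior of the Control Network}

For a sensor or builder team $\tau$ of stage $j$, let $y_\tau$ be the number of agents outside $\tau$ who use $e_\tau(a_j)$.

\begin{lemma}\label{lem:gates}
The following statements hold in every stage.
\begin{enumerate}
\item[(a)] In a sensor team $\tau$, all members are active if $y_\tau=M$, and none is active if $y_\tau=0$.
\item[(b)] The switch is on if all sensors are active, and off if no sensor is active.
\item[(c)] All builders are active if the switch is on, and none is active if it is off.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $z=1$ if the switch is on and $z=0$ otherwise. Fix a sensor or builder team $\tau$. Suppose that $i$ of its members use the standard route via $a_j$. By \eqref{eq:lever}, the price of this route without its ramps is $\pi(i)-\Delta(i)$, where
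\[
 \Delta(i)=z\lambda w(i)+g(i)-g(i+y_\tau).
\]
This price decreases with $i$. Note also that $w(i)/M\ge1/(25M^2)>\eta$ by (A2).

First assume that $\Delta(i)\ge(\theta+1/M)w(i)$ for all $i$. We claim that all members are active. Otherwise, let $i$ be the smallest index of an inactive member. If it joins the standard route, at least $i$ members use that route. By \eqref{eq:toll}, it then pays at most
\[
 5\rho+\eta+\pi(i)-\Delta(i)<5\rho+\pi(i)-\theta w(i).
\]
This is less than it pays at home, a contradiction.

Next assume that $\Delta(i)\le(\theta-1/M)w(i)$ for all $i$. We claim that no member is active. Otherwise, let $i$ be the largest index of an active member. At most $i$ members are active, so it pays at least
\[
 5\rho+\pi(i)-\Delta(i)>5\rho+\pi(i)-\theta w(i)+\eta .
\]
This is more than it would pay at home, a contradiction.

For a sensor team, $\theta+1/M=1$ and $\theta-1/M=\lambda$. If $y_\tau=M$, then $\Delta(i)\ge w(i)$. If $y_\tau=0$, then $\Delta(i)\le\lambda w(i)$. This proves (a).

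For a builder team, $\theta+1/M=\lambda$ and $\theta-1/M=1$. If $z=1$, then $\Delta(i)\ge\lambda w(i)$. By Lemmas~\ref{lem:commuter} and~\ref{lem:standard}, the other users of its segment belong to commodity $a_j$ or to one sensor or scout team of stage $j+1$. So $y_\tau\le2M$, and $z=0$ gives $\Delta(i)\le w(i)$. This proves (c).

For (b), by \eqref{eq:lever}, a team with $m$ active members lowers the price of the wire of the switch by $\sum_{i=1}^m\lambda w(i)$. If all sensors are active, the wire costs less than $L_j-E^{\rm s}_j+\eta$, which is at most $L_j-E^{\rm b}_j-2+\eta$ by Lemma~\ref{lem:energy}. If no sensor is active, it costs at least $L_j-E^{\rm b}_j$. The price of the bypass lies strictly between the last two values.
\end{proof}

\begin{lemma}\label{lem:final}
In every equilibrium, all commodities are at position $J$.
\end{lemma}

\begin{proof}
We show by induction on $j=0,\dots,J-1$ that no builder of stage $j$ is active and no commodity is at position $j$. By the induction hypothesis, no builder uses a spoke $(a,j)$. This also holds for $j=0$, since those spokes have no builder teams. So a segment of spoke $(a,j)$ can be used only by commodity $a$ and by the sensor or scout team assigned to it.

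Suppose that commodity $a_j$ is at position $j$. Then $y_\tau=M$ for every sensor team of stage $j$. By Lemma~\ref{lem:gates}, all sensors are active, the switch is on, and all builders are active. Each segment of spoke $(a_j,j)$ has load at most $2M$, and each segment of spoke $(a_j,j+1)$ has load at least $4M$. From $v_j(a_j)$ onwards, a commuter pays at least $q_jg(2M)$. By taking the next edge of $R_{a_j}$ and then spoke $(a_j,j+1)$, and erasing any loop, it would pay at most $2\gamma+4M+q_jg(4M)$ instead. By (A3), it would save at least
\[
 Q/5-Q/10-4M>0 .
\]
Thus commodity $a_j$ is not at position $j$.

It follows that $y_\tau=0$ for every sensor team of stage $j$. By Lemma~\ref{lem:gates}, no sensor is active, the switch is off, and no builder is active. So the scout is the only active member of the stage. Up to the error in \eqref{eq:toll}, all wires of a register have the same price, except that the wire through the scout's tag is cheaper by $(g(1)-g(2))/4>\eta$. Hence both registers follow the scout, and the scout uses the standard route via $a_j$.

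The scout is alone on its segment, so it pays $\frac12g(2)+g(1)$ for its tags and its segment. If some commodity $a$ were at position $j$, the corresponding payment on the standard route via $a$ would be at most $\frac12g(1)+g(2)$. The links have the same price on both routes. The scout would gain at least $\frac12(g(1)-g(2))-\eta>0$. Hence no commodity is at position $j$.
\end{proof}

\subsection{Price of Stability (PoS)}

\begin{lemma}\label{lem:ratio}
There is an absolute integer constant $C_1$ such that the game has at most $M^{C_1}J^{C_1J}$ agents. Its PoS is at least $J/220$.
\end{lemma}

\begin{proof}
By Lemmas~\ref{lem:commuter} and~\ref{lem:final}, every commuter pays at least $J\gamma$ in every equilibrium. So every equilibrium costs at least $FMQJ/20$.

Consider the following profile. Commodity $a$ uses spoke $(a,0)$, the dummies use their pieces, the sensors and builders stay at home, the scouts use standard routes, and the registers and switches use wires. Each commuter pays at most $2(2M+2Q)\le8Q$. By Lemma~\ref{lem:base}, the dummies of the highway edges pay at most $(4F/J)\gamma(J+1)M\le FMQ$. The dummies of the stubs pay at most $4F(J+1)M^2\le FMQ$.

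Links have no dummies. Each team accounts for $O(P+M)$ other edges, so at most $PM^5$ edges outside the road network have a positive base load. The dummies of each such edge pay at most $6\rho(M^{20}+M)\le M^{36}$. The members, registers, and switches number at most $2M^4$, and each pays at most $6\rho$. In total, the control network costs at most $PM^{42}\le F$.

Hence $\OPT\le11FMQ$, and the PoS is at least $J/220$. The number of agents, including dummies, is $FM^{O(1)}=M^{O(1)}J^{O(J)}$.
\end{proof}

We can increase the number of agents to any larger value by placing the additional agents on an isolated edge. If its cost is small enough, the PoS decreases by at most a factor of $2$.

\begin{theorem}\label{thm:main}
There are absolute constants $c,C>0$ such that, for all $0<\eps\le1/2$ and all $n\ge\eps^{-C}$,
\[
 \PoS(n,\varphi_\eps)\ \ge\ c\cdot\min\Bigl\{\log\frac1\eps,\ \frac{\log n}{\log\log n}\Bigr\}.
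\]
In particular, $\PoS(n,\varphi_\eps)=\Omega(\log n/\log\log n)$ for $\eps=n^{-1/C}$. For large $n$ and $n^{-1/\log\log n}\le\eps\le1/2$, we have $\PoS(n,\varphi_\eps)=\Theta(\log(1/\eps))$.
\end{theorem}

\begin{proof}
Let $C=2C_1$ and $M=\lceil\mu\rceil\le1/\eps$. Since the PoS is at least $1$, we may assume that $\eps$ is smaller than a suitable absolute constant. Take
\[
 J=\Bigl\lfloor\min\Bigl\{\frac{\ln M}{24},\ \frac{\ln n}{2C_1\ln\ln n}\Bigr\}\Bigr\rfloor\ge2 .
\]
Then $M^{C_1}\le\sqrt n$ and $J^{C_1J}\le\sqrt n$, so Lemma~\ref{lem:ratio} gives the lower bound. The matching upper bound is Proposition~\ref{prop:ub}.
\end{proof}

By using smaller and smaller overhead rates at larger and larger loads, we obtain a rule that does not depend on $n$.

\begin{theorem}\label{thm:fixed}
There is an increasing concave function $u$ with $u(0)=0$ and $u(1)=1$ such that the rule $\varphi(x)=u(x)/x$ satisfies $\PoS(n,\varphi)=\Omega(\log n/\log\log n)$ for infinitely many $n$.
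\end{theorem}

\begin{proof}
We build a piecewise linear function, starting with $u(x)=x$ on $[0,1]$. Suppose that $u$ is increasing and concave on $[0,N]$, and that $u(x)/x$ is strictly decreasing on $\{1,\dots,N\}$. For a large integer $M>N$, let $\delta=u(N)/(N+M)$, and extend $u$ by $u(x)=\delta(x+M)$ for $x\ge N$. If $M$ is large enough, $\delta$ is smaller than all previous slopes, and the extension is concave.

Put $g(x)=u(x)/(\delta x)$. This function is strictly decreasing and equals $1+M/x$ for $x\ge N$. Concavity gives the remaining parts of (A1). For $x<N$, the difference $g(x)-g(x+1)$ tends to infinity with $M$. Also, $\Gamma\ge M(H_M-H_N)$. Hence (A2)--(A4) hold for large $M$.

Take $J=\lfloor\frac1{24}\ln M\rfloor$ and $n=M^{C_1}J^{C_1J}$. Lemma~\ref{lem:ratio} gives a game with $n$ agents whose PoS is $\Omega(J)=\Omega(\log n/\log\log n)$. This game depends only on the values of $u$ on $[0,n]$. We keep these values and repeat the construction with $n$ in place of $N$.
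\end{proof}

\section{Games with a Common Sink}\label{sec:sink}

In this section, all agents have the same sink $t$, and the rule is $\varphi_\eps$ with $0<\eps\le1/2$. Let $\s$ minimize $\Phi$, and let $x_e$ be its loads. We use $\phi$, $B$, and $h$ from \eqref{eq:pot}, and we show that $\cost(\s)=O(\sqrt h)\cdot\OPT$. By \eqref{eq:pot}, we may assume that $h$ is larger than a suitable constant. Note that $\phi$ is increasing and subadditive.

Define $A(k)=\mu\sum_{e:\,x_e\ge k}\ell_e$. Then $\cost(\s)=A(1)+\sum_e\ell_ex_e$, and \eqref{eq:pot} gives
\begin{equation}\label{eq:A}
 A(k)\le\frac{2h}{H_k}\cdot\OPT .
\end{equation}
We bound the two parts of the cost separately. The first bound applies the group rerouting of~\cite{Mam}.

\begin{lemma}\label{lem:fixedpart}
$A(1)=O(\sqrt h)\cdot\OPT$.
\end{lemma}

\begin{proof}
Let $k=\lceil\exp(\sqrt h)\rceil$ and $b=k^2$. Since $h$ is large, $b\le B\le\mu$ and $H_b/k\le1/2$. Let $T^*$ be a spanning tree of the edges used by an optimal profile, so that $\mu\ell(T^*)\le\OPT$. Order the agents along an Euler tour of $T^*$ from $t$, and cut the order into blocks of $b$ agents.

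We construct a random profile. The last block, if it is incomplete, follows the tour to $t$. Every full block chooses one of its agents uniformly at random. All its agents walk along the tour to the source of that agent and then follow its path in $\s$. Finally, loops are erased.

The parts along the tour put load at most $2b$ on each edge of $T^*$. The other parts put a load $X_e$ on edge $e$, where $X_e$ is a multiple of $b$ and $\mathbb E X_e\le x_e$. Since $\s$ minimizes $\Phi$,
\[
 \sum_e\ell_e\bigl(\phi(x_e)-\mathbb E\phi(X_e)\bigr)\le\phi(2b)\,\ell(T^*)\le(2+H_{2b})\,\OPT .
\]
By concavity, every term on the left is nonnegative. If $1\le x_e<k$, then $\mathbb EH_{X_e}\le x_eH_b/b\le1/2$, so the term of $e$ is at least $\mu\ell_e/2$. Hence $A(1)-A(k)=O(\sqrt h)\cdot\OPT$. By \eqref{eq:A}, $A(k)\le2\sqrt h\cdot\OPT$.
\end{proof}

\begin{lemma}\label{lem:linearpart}
$\sum_e\ell_ex_e=O(\sqrt h)\cdot\OPT$.
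\end{lemma}

\begin{proof}
If $n<\mu$, the sum is at most $A(1)$, and we are done. So assume $n\ge\mu$, which gives $B=\lfloor\mu\rfloor$. Call an edge \emph{heavy} if $x_e\ge\mu$ and \emph{light} otherwise. Let $L_{\rm heavy}$ and $L_{\rm light}$ be their contributions to the sum. Since $H_{\lceil\sqrt\mu\rceil}\ge h/2$, inequality \eqref{eq:A} and Lemma~\ref{lem:fixedpart} give
\[
 L_{\rm light}\le A(1)/\sqrt\mu+A(\lceil\sqrt\mu\rceil)=O(\OPT).
\]
By Lemma~\ref{lem:same}, the paths of $\s$ form a tree, and the heavy edges form a subtree $T$ containing $t$. We have $\mu\ell(T)\le A(B)\le2\,\OPT$.

We add shortcuts to $T$ as in~\cite{KRY}. Let $d(v)$ be the distance from $v$ to $t$ in $G$, and let $r=\sqrt h$. Walk along an Euler tour of $T$, starting with $t$ marked. Let $v'$ be the most recently marked vertex. Mark the current vertex $v$ if $d(v')$ plus the length walked since marking $v'$ exceeds $(1+r)d(v)$. Summing these inequalities gives $r\sum_{v\text{ marked}}d(v)\le2\ell(T)$. Add a shortest path from each marked vertex to $t$. The resulting graph $G'$ has length at most $(1+2/r)\ell(T)$, and every vertex $v$ of $T$ is within distance $(1+r)d(v)$ of $t$ in $G'$.

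Let each agent $i$ keep its path up to its first vertex $v_i$ in $T$ and continue on a shortest path in $G'$, erasing loops. The continuations have total length
\[
 Y\le(1+r)\sum_id(v_i)\le(1+r)\Bigl(\sum_id(s_i)+L_{\rm light}\Bigr)=O(r)\cdot\OPT .
\]
Let $\Phi_{\rm light}$ be the contribution of the light edges to $\Phi(\s)$. By subadditivity and \eqref{eq:pot}, the new profile has potential at most
\[
 \Phi_{\rm light}+2Y+\mu h(1+2/r)\ell(T).
\]
On the other hand, $\Phi(\s)\ge\Phi_{\rm light}+L_{\rm heavy}+\mu h\,\ell(T)$. Since $\s$ minimizes $\Phi$, we obtain $L_{\rm heavy}\le2Y+(4h/r)\,\OPT=O(\sqrt h)\cdot\OPT$.
\end{proof}

Lemmas~\ref{lem:fixedpart} and~\ref{lem:linearpart} give the following theorem.

\begin{theorem}\label{thm:sink}
For every undirected game with a common sink and uniform overhead of rate $0<\eps\le1/2$, the PoS is $O\bigl(\sqrt{\log\min\{n,1/\eps\}}\bigr)$.
\end{theorem}

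\section{Conclusion}

We showed that the small PoS of undirected network design depends on the absence of overhead. With arbitrary terminal pairs, a suitable polynomially small overhead, at the same rate on every edge, raises the worst-case PoS from $O((\log\log n)^2)$ to $\Omega(\log n/\log\log n)$. With a common sink, the PoS under uniform overhead is $O(\sqrt{\log n})$.

Two gaps remain. In the worst case over $\eps$, our lower bound differs from $H_n$ by a factor of order $\log\log n$. In the construction, this factor comes from the size $J^{O(J)}$ of the highway graph. We also do not know whether the bound for a common sink is tight.

\end{document}
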